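# On randomization in combinatorial filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combinatorial filter reduction asks how little memory a robot needs for an estimation task. Deterministic and nondeterministic minimizers are hard to find, but they can be computed. This paper shows that randomized minimizers cannot. Fix an error probability $\varepsilon\in(0,\frac12)$, to be met on every observation sequence. It is undecidable whether a given $N$-state deterministic filter can be reduced to a 7-state randomized one, even under the promise that otherwise more than $N^{1/17}$ states are needed. If the reduced filter may crash with probability $\varepsilon$ but may never give a wrong output, an algorithm can guarantee $2^k$ states when the optimum is $k$, and none can guarantee $2^{o(k)}$. The method extends to ordinary regular languages. The size of the smallest probabilistic automaton equivalent to a given $N$-state DFA, with an isolated cut-point or with a fixed error in $(\frac13,\frac12)$, cannot be computed to within a factor $N^{1/35}$. For a fixed error and a fixed number $k\ge7$ of states, however, the automata problem is in P while the filter problem is undecidable.

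## I. Introduction

How much must a robot remember in order to answer a question about its world? Combinatorial filters make this precise. A filter is a finite transition system that reads sensor observations and reports an output, or color. Tovar et al. [1] found a four-state filter that tracks whether two agents, moving among three sensor beams, share a region. They asked whether such reductions could be automated.

The answers so far say that this is possible but expensive. O'Kane and Shell [2] showed that deterministic filter minimization is NP-complete, unlike DFA minimization. Zhang and Shell [3] showed that nondeterminism gives further compression and makes the problem PSPACE-complete, as it is for automata [4]. They later pointed out that nondeterminism is awkward on a robot, which must either follow all branches or rewind after a bad choice [5].

A robot can, however, toss a coin and follow one branch, storing only its current state. This paper shows that minimization then ceases to be computable, even approximately. The inputs below are deterministic, have $N$ states, and use a fixed alphabet.

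1. For every error bound $\varepsilon\in(0,\frac12)$, no algorithm distinguishes filters that can be reduced to 7 randomized states from those that need more than $\max(7,N^{1/17})$ (Theorem 17). Thus no reduction procedure can guarantee $o(\log N)$ bits of memory whenever three bits suffice.
2. Suppose the reduced filter must be correct in the nondeterministic sense of [3], and its random branch must survive with probability at least $1-\varepsilon$. No algorithm can guarantee $2^{o(k)}$ states when $k$ suffice, while $2^k$ is attainable (Theorem 18).
3. Minimizing probabilistic automata in Rabin's model [6] is undecidable for languages given by DFAs, even to within a factor $N^{1/35}$. The same holds for each fixed error in $(\frac13,\frac12)$ (Theorem 22).

To our knowledge, undecidability was not known even for the exact versions of these problems. Minimization that preserves every acceptance probability exactly is a different problem, which is decidable [7] and NP-hard [8]. The closest undecidability results concern a *given* machine. Condon and Lipton [9] showed that the largest acceptance probability of a probabilistic automaton cannot be approximated (see also [10]). Paul et al. [11] showed that one cannot decide whether coin flips can resolve the choices of a given NFA with a prescribed success probability. Neither result rules out an unrelated small machine for the same task, and doing so is the main work here.

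Our seven-state filter combines Freivalds' equality test [12], applied to counter machines as in [9], with the rare transitions used by Hellman and Cover [13]. The lower bound compares Markov chains entry by entry, following Greenberg and Weiss [14] and Dwork and Stockmeyer [15]. The new step is Lemma 15. It hides a halting computation, however long, among inputs that contain only small numbers.

## II. The value of randomization in reducing filters

Consider a robot that counts wheel ticks. It must report *near* after at most $n$ ticks and *far* after at least $100n$, and it may report either in between. A deterministic or nondeterministic filter needs more than $n$ states, since otherwise a tracing of $n$ ticks can be pumped. A randomized filter needs two: on each tick it moves from *near* to *far* with probability $1/(10n)$, and it errs with probability at most $1/10$. Geffert and Yakaryılmaz [16] used such examples to show that the saving is unbounded.

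Randomization has a second, less obvious use. Suppose a filter stores one bit and reads its input in segments, each of which flips the bit with some tiny probability. In the long run only the *ratio* of the two flip probabilities matters. With a few states, that ratio can reveal whether the numbers written in a segment satisfy a list of equations.

Our reduction uses two kinds of segment. *Small* segments contain bounded numbers and correct equations, and must hold the bit at 0. *Marked* segments claim that a program halts, and must hold the bit at 1. If the program does not halt, every claim contains a false equation and seven states suffice.

If it does halt, some marked segments are correct. In any filter with few states, their transition matrices are affine combinations of those of small segments. Moving the negative terms across gives two probability distributions on inputs with the same average effect. From these we obtain inputs that require different colors but that the filter cannot tell apart.

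## III. Randomized filters and their minimization

We use the model of [3] for specifications.

**Definition 1 (filter).** A *filter* $\mathscr F$ is a finite directed graph with a set of initial states, edges labeled by observations from a finite set $Y$, and a nonempty set of colors at each state. Its *language* $\mathcal L(\mathscr F)$ consists of the strings that can be traced from an initial state. A color is *legal* for $w\in\mathcal L(\mathscr F)$ if some tracing of $w$ ends at a state bearing it. The filter is *deterministic* if it has one initial state and at most one outgoing edge for each state and observation.

A filter $\mathscr F'$ *output simulates* $\mathscr F$ if it can trace every $w\in\mathcal L(\mathscr F)$, and every such tracing yields only colors that are legal for $w$ in $\mathscr F$.

**Definition 2 (randomized filter).** A *randomized filter* has a finite set of states, each with one color, an initial distribution $\mu$, and for each $y\in Y$ a nonnegative matrix $M_y$ with row sums at most 1. For $w=y_1\cdots y_n$ put $M_w=M_{y_1}\cdots M_{y_n}$. The row vector $\mu M_w$ gives the state probabilities after $w$. Its missing mass is the probability of a *crash*.

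**Definition 3 ($\varepsilon$-simulating).** A randomized filter *$\varepsilon$-simulates* $\mathscr F$ if, on each $w\in\mathcal L(\mathscr F)$, it ends with a legal color with probability at least $1-\varepsilon$. It does so *safely* if, in addition, illegal colors have probability 0. The least numbers of states needed are $\mathrm{mc}_\varepsilon(\mathscr F)$ and $\mathrm{lv}_\varepsilon(\mathscr F)$, for Monte Carlo and Las Vegas respectively.

Our lower bounds allow arbitrary real probabilities. Our constructions use rational ones.

> **Decision Problem: Randomized Filter Minimization (RFM-DEC)**
>
> *Input:* A deterministic filter $\mathscr F$ and a positive integer $k$.
>
> *Output:* YES if and only if $\mathrm{mc}_\varepsilon(\mathscr F)\le k$.

An algorithm *approximates* a quantity *within a function* $\varphi$ if, whenever the true value is $k$, it returns a number between $k$ and $\varphi(k)$. We impose no bound on its running time.

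## IV. Background and preliminaries

A *program* is a deterministic two-counter machine started with both counters zero. We view it as a graph. Each non-halting location has either one edge labeled $\mathrm{inc}_i$, or two edges labeled $\mathrm{dec}_i$ and $\mathrm{zero}_i$, where $i\in\{1,2\}$. We add an entry edge labeled $\mathrm{start}$, and an exit edge labeled $\mathrm{stop}$ at the halting location. The number of locations of a program $\mathscr P$ is $|\mathscr P|$.

**Lemma 4 ([17]).** Whether a program halts is undecidable, and is $\Sigma^0_1$-complete.

Inequalities between matrices are entrywise, and $\|\cdot\|$ is the $\ell_1$ norm. For nonnegative matrices, $A\sqsubseteq B$ means that $B$ is positive wherever $A$ is. This relation is preserved by sums and products. For $\rho\in(0,1)$, we call $A$ and $B$ *$\rho$-close* if $(1-\rho)A\le B$ and $(1-\rho)B\le A$.

**Lemma 5 ([18]).** For a stochastic matrix $Z$, the limit $Z^\infty=\lim_n\frac1n\sum_{i<n}Z^i$ exists. For every distribution $\nu$, the vector $\nu Z^\infty$ is a convex combination of the stationary distributions of the recurrent classes of $Z$. If $\nu$ is supported in one recurrent class, then $\nu Z^\infty$ is the stationary distribution of that class.

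**Lemma 6 (cf. [14], [19]).** If two irreducible stochastic matrices of order at most $K$ are $\rho$-close, their stationary distributions satisfy $\|\pi-\pi'\|\le4K\rho$.

*Proof.* By the Markov chain tree theorem, $\pi(v)$ is proportional to the sum, over spanning trees directed toward $v$, of the product of the transition probabilities on the tree. A tree has fewer than $K$ edges. Hence $\pi'\ge(1-\rho)^{2K}\pi\ge(1-2K\rho)\pi$, which gives the bound. ∎

A *probabilistic automaton* has an initial distribution, stochastic matrices $M_y$, and a set of accepting states. It recognizes $L$ with an *isolated cut-point* if, for some $\lambda$ and $\delta>0$, it accepts members of $L$ with probability at least $\lambda+\delta$ and all other strings with probability at most $\lambda-\delta$. *Error $\varepsilon$* means $\lambda=\frac12$ and $\delta=\frac12-\varepsilon$.

**Lemma 7 ([6]).** If such an automaton has $k$ states, then $L$ has a DFA with at most $(1+k/\delta)^{k-1}$ states.

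A *mixture* $D$ of a set of strings is a finitely supported probability distribution on that set. Its matrix is $M_D=\sum_wD(w)M_w$.

## V. Complexity of randomized filter minimization

### A. A filter built from a program

Fix a program $\mathscr P$ and integers $K\ge2$ and $q\ge3$. Here $K$ will be the number of states that we rule out, and $1/q$ the error that we achieve. Choose primes $P_1,P_2$ with $K<P_1\le2K<P_2\le4K$. Let $O=\{o_1,\dots,o_8\}$ be the set of edge labels, and give each label two weights:

| $o$ | $\mathrm{start}$ | $\mathrm{stop}$ | $\mathrm{inc}_i$ | $\mathrm{dec}_i$ | $\mathrm{zero}_i$ |
|---|---|---|---|---|---|
| $\mathrm{in}(o)$ | 0 | 1 | 1 | $P_i$ | 1 |
| $\mathrm{out}(o)$ | 1 | 0 | $P_i$ | 1 | 1 |

Extend $\mathrm{in}$ and $\mathrm{out}$ linearly to vectors $x\in\mathbb N^O$. Summed over all eight labels, each weight totals $\kappa=5+P_1+P_2\le9K$. Put

$$W=K^3,\qquad J=10K^4,\qquad \Lambda=K(4\kappa K+2J),\qquad Q=2q^2\Lambda .$$

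**Definition 8 (script).** Take a path of $h$ edges in $\mathscr P$, from the entry edge to the exit edge. A *script* on this path is a sequence $z_1,\dots,z_h\in\mathbb N^O$ in which $z_t$ has exactly one nonzero entry $n_t$, at the label of the $t$-th edge. For $i=1,2$ we require $P_i\nmid n_t$ whenever that label is $\mathrm{start}$ or $\mathrm{zero}_i$. The script is *consistent* if $\mathrm{out}(z_t)=\mathrm{in}(z_{t+1})$ for $1\le t<h$.

**Lemma 9.** A consistent script exists if and only if $\mathscr P$ halts. In that case, for every positive integer $R$ coprime to $P_1P_2$, there is one in which $R$ divides every $n_t$.

*Proof.* In a consistent script, induction on $t<h$ gives $\mathrm{out}(z_t)=n_1P_1^{c_1}P_2^{c_2}$, where $c_1,c_2\ge0$ are the counter values after $t$ edges. Indeed, a following $\mathrm{dec}_i$ edge requires $P_i$ to divide this number, so $c_i>0$. A following $\mathrm{zero}_i$ edge requires the opposite, so $c_i=0$. The path is therefore the run of $\mathscr P$. Conversely, if that run halts, follow it with $n_1=R$. Every $n_t$ then has the form $RP_1^{c_1}P_2^{c_2}$. ∎

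The eleven observations are $Y=O\cup\{\mathtt r,\#,\dashv\}$.

**Definition 10 (chains and segments).** For $x\in\mathbb N^O$ and an integer $e\ge-J$, define the *block*

$$\langle x,e\rangle=\#\;o_1^{K+x(o_1)}\cdots o_8^{K+x(o_8)}\;\mathtt r^{J+e}.$$

A *chain* is a string $\langle x_1,e_1\rangle\cdots\langle x_h,e_h\rangle$ with $h\ge1$. Taking $x_0=x_{h+1}=0$ and $e_0=0$, its *discrepancies* are

$$d_t=\mathrm{out}(x_t)+e_t-\mathrm{in}(x_{t+1}),\qquad 0\le t\le h.$$

The chain is

- *balanced* if every $d_t$ is zero;
- *small* if it is balanced and all entries of all $x_t$ are below $W$;
- *marked* if $x_t=u_t+Qz_t$, where $\langle u_1,e_1\rangle\cdots\langle u_h,e_h\rangle$ is small and $z_1,\dots,z_h$ is a concatenation of zero vectors and scripts, with at least one script.

A *segment* is a chain followed by $\dashv$. Write $\mathcal S$ and $\mathcal M$ for the sets of small and marked segments.

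Concatenations of small chains are small. In a small chain $|e_t|\le\kappa W\le9K^4$, so every run of $\mathtt r$ has length at least $K$. Since $Q\ge W$, no marked chain is small, and division by $Q$ recovers $u_t$ and $z_t$. The discrepancies of a marked chain are

$$d_t=Q\,\bigl(\mathrm{out}(z_t)-\mathrm{in}(z_{t+1})\bigr),\qquad z_0=z_{h+1}=0.\tag{1}$$

**Construction 11.** Let $b=\langle0,0\rangle$ and let $s_0$ be the small segment $b^K{\dashv}$. Define the disjoint languages

$$L_1=\mathcal M^*,\qquad L_0=\mathcal M^*\,s_0\,\mathcal S^* .$$

The filter $\mathscr F=\mathscr F(\mathscr P,K,q)$ has language $Y^*$ and colors $\{0,1\}$. On $L_i$ the only legal color is $i$. On all other strings both colors are legal.

**Lemma 12.** One can compute such a deterministic filter with $O(q^2|\mathscr P|K^{16})$ states.

*Proof.* To classify the current segment, the filter stores:

- its position within the block, its location in $\mathscr P$, and a constant number of flags;
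- during a run of a letter $o\in O$, a count up to $K$, followed by $x(o)$ modulo $QP_1P_2$ and whether $x(o)\ge Q$;
- running sums for the two unfinished discrepancies of the chain of remainders $\langle u_t,e_t\rangle$;
- a count of up to $K$ blocks, to recognize $s_0$.

The second item has $O(QK^2)=O(q^2K^7)$ values. It determines $u_t(o)$, whether $z_t(o)$ is zero, and $z_t(o)$ modulo $P_1P_2$. Each running sum needs $O(K^4)$ values, because a sum outside that range shows that the segment is neither small nor marked. Membership in $L_0$ and $L_1$ follows from the sequence of segment types with constant extra memory. ∎

### B. Seven states suffice when the program does not halt

**Lemma 13.** If $\mathscr P$ does not halt, then a 7-state randomized filter that never crashes $(1/q)$-simulates $\mathscr F$.

*Proof.* Give each letter other than $\dashv$ a pair of integers:

$$(\alpha_o,\beta_o)=(-\mathrm{in}(o),\mathrm{out}(o)),\quad(\alpha_{\mathtt r},\beta_{\mathtt r})=(0,1),\quad(\alpha_\#,\beta_\#)=(\kappa K,-\kappa K-J).$$

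Over a block $\langle x,e\rangle$, the $\alpha$'s sum to $-\mathrm{in}(x)$ and the $\beta$'s sum to $\mathrm{out}(x)+e$. Put $\ell(y)=|\alpha_y|+|\beta_y|$ and extend $\ell$ additively to strings, so that $\ell(b^K)=\Lambda$. Let $\theta=1-1/(q\Lambda)$. Then

$$\theta^\Lambda\ge1-1/q,\qquad\theta^Q\le\exp(-2q)\le1/(2q^2).\tag{2}$$

Color 1 has one *active* state and one *idle* state. Color 0 has four active states $(\sigma,\sigma')\in\{\pm1\}^2$ and one idle state. To *restart* in a color is to move to a uniformly random active state of that color. The filter begins in the active state of color 1.

On a letter $y\ne{\dashv}$ the color does not change, and the filter acts as follows.

- An idle state stays idle.
- The active state of color 1 stays active with probability $\theta^{\ell(y)}$, and otherwise becomes idle.
- An active state $(\sigma,\sigma')$ first changes to $(\sigma',\sigma'')$ if $y=\#$, where $\sigma''$ is a fresh uniform sign. Then, with $(\sigma,\sigma')$ denoting the current pair, it stays active with probability $\theta^{\ell(y)-\sigma\alpha_y-\sigma'\beta_y}$, and otherwise becomes idle.

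On $\dashv$ the filter restarts. It switches color with probability 1 from the active state of color 1, with probability $1/q$ from an active state of color 0, and never from an idle state.

Consider a segment $w{\dashv}$ with $h$ blocks. In color 0, block $t$ is read with the pair $(\sigma_{t-1},\sigma_t)$, where $\sigma_0,\dots,\sigma_h$ are independent uniform signs. Given these signs, the filter stays active with probability $\theta^{\ell(w)-\sum_t\sigma_td_t}$. So the probabilities of switching from 1 to 0 and from 0 to 1 are

$$p_\downarrow=\theta^{\ell(w)},\qquad p_\uparrow=\frac{p_\downarrow}{q}\prod_{t=0}^h\frac{\theta^{d_t}+\theta^{-d_t}}2 .$$

For a small segment, $p_\uparrow=p_\downarrow/q$. For a marked segment, Lemma 9 and (1) give some $|d_t|\ge Q$. By (2) that factor is at least $q^2$, and the others are at least 1. Hence $p_\downarrow\le p_\uparrow/q$.

Call 0 the right color for small segments and 1 the right color for marked ones. In both cases, if the filter leaves the wrong color with probability $a$, it leaves the right color with probability at most $a/q$. If the wrong color has probability at most $1/q$ before the segment, its probability afterwards is therefore at most $(1-a)/q+a/q=1/q$.

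This proves correctness on $L_1$. After $s_0$, whatever the previous color, color 1 has probability at most $\max(1-\theta^\Lambda,\theta^\Lambda/q)\le1/q$. Further small segments preserve this bound, which proves correctness on $L_0$. ∎

### C. Many states are needed when the program halts

We first show that small chains determine how a filter with few states treats large balanced ones.

**Lemma 14.** Let $(M_y)_{y\in Y}$ be stochastic matrices of order at most $K$. Let $w$ be a balanced chain of $h$ blocks with $J+e_t\ge K$ for all $t$. Then $M_w$ is an affine combination of the matrices of the small chains of $h$ blocks.

*Proof.* For a matrix $A$ of order at most $K$, the space is the direct sum of the kernel and the image of $A^K$, and $A$ is invertible on the image. For $n\in\mathbb Z$, let $A^{[n]}$ be zero on the kernel and the $n$-th power of $A$ on the image. Then $A^{[n+n']}=A^{[n]}A^{[n']}$, and $A^{[n]}=A^n$ for $n\ge K$.

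Consider tuples $\mathbf x=(x_1,\dots,x_h)$ in which $x_1$ vanishes outside the coordinate $\mathrm{start}$. This condition is equivalent to $d_0=0$. The remaining entries are arbitrary natural numbers, which we call *free*. With $x_{h+1}=0$, define the ordered product

$$\Phi(\mathbf x)=\prod_{t=1}^h\Bigl(M_\#\,M_{o_1}^{[K+x_t(o_1)]}\cdots M_{o_8}^{[K+x_t(o_8)]}\,M_{\mathtt r}^{[J+\mathrm{in}(x_{t+1})-\mathrm{out}(x_t)]}\Bigr).$$

When all exponents are at least $K$, this is the matrix of the balanced chain with vectors $\mathbf x$. That applies to $w$. It also applies to every tuple with entries below $W$, and these tuples give the small chains.

Vary one free entry $n=x_t(o)$ and hold the others fixed. The dependence on $n$ is confined to at most three factors,

$$M_{\mathtt r}^{[n\,\mathrm{in}(o)]},\qquad M_o^{[n]},\qquad M_{\mathtt r}^{[-n\,\mathrm{out}(o)]}.$$

Each is a linear function of the $n$-th power of a fixed matrix of order at most $K$. So $\Phi$ is a linear function of $G^n$, where $G$ is the Kronecker product of those matrices and has order at most $K^3=W$. By the Cayley–Hamilton theorem, $G^n$ is a linear combination of $G^0,\dots,G^{W-1}$. Thus $\Phi(\mathbf x)$ is a linear combination of the values obtained by replacing this one entry with $0,\dots,W-1$.

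Doing this for each free entry in turn expresses $M_w$ through the small chains. All the resulting matrices have row sums 1, so the coefficients sum to 1. ∎

Next we turn this identity into a statement about probability distributions. Call a family of nonnegative matrices $(\tilde M_y)$, of any order, *$R$-pumpable* if $\tilde M_w^{\,n}\sqsubseteq\tilde M_w^{\,n+R}$ for all strings $w$ and all $n\ge K$. A family of order at most $K$ is $R$-pumpable whenever $K!$ divides $R$, because a path of length at least $K$ contains a cycle of length at most $K$.

**Lemma 15.** Suppose $\mathscr P$ halts. Let $(M_y)$ be stochastic matrices of order at most $K$, let $\rho\in(0,1)$, and let $R$ be a positive multiple of $K!$ coprime to $P_1P_2$. There are mixtures $D_0$ of $\mathcal S$ and $D_1$ of $\mathcal M$ such that

(a) $M_{D_0}$ and $M_{D_1}$ are $\rho$-close;

(b) every $R$-pumpable family satisfies $\tilde M_{s_0}\sqsubseteq\tilde M_{D_0}\sqsubseteq\tilde M_{D_1}$.

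*Proof.* By Lemma 9, take a consistent script $z_1,\dots,z_h$ whose entries are multiples of $R$. Let $X$ be the finite set of small chains of $h$ blocks. For $w\in X$, form $w^+$ by adding $Qz_t$ to the vector of block $t$, for every $t$. The chain $w^+$ is marked, and it is balanced by (1). It arises from $w$ by lengthening runs of length at least $K$ by multiples of $R$. Therefore

$$\tilde M_w\sqsubseteq\tilde M_{w^+}\quad\text{for every $R$-pumpable family.}\tag{3}$$

Let $U$ be uniform on $X$, and let $U^+$ be uniform on $\{w^+:w\in X\}$. Write $A=M_U$ and $A^+=M_{U^+}$. By (3), $A^+\ge\zeta A$ for some $\zeta\in(0,1]$. By Lemma 14, $A^+=\sum_{w\in X}\lambda_wM_w$ with $\sum_w\lambda_w=1$.

Choose $\gamma\in(0,1)$ with $\gamma\lambda_w\le1/|X|$ for all $w$. The weights $(1/|X|-\gamma\lambda_w)/(1-\gamma)$ define a mixture $U^-$ of $X$. Its matrix $A^-$ satisfies

$$A=\gamma A^++(1-\gamma)A^-,\qquad\text{and hence}\qquad0\le(1-\gamma)A^-\le(1-\gamma\zeta)A.\tag{4}$$

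Choose a positive multiple $m$ of $R$ with $(1-\gamma\zeta)^m\le\rho$. Both mixtures consist of segments $b^Kw_1\cdots w_m{\dashv}$.

- In $D_0$, the $w_i$ are drawn independently from $U$.
- In $D_1$, each $w_i$ is drawn independently, from $U^+$ with probability $\gamma$ and from $U^-$ otherwise. We then condition on at least one draw coming from $U^+$.

The segments of $D_0$ are small and those of $D_1$ are marked. By (4),

$$M_{D_0}=M_b^KA^mM_\dashv,\qquad M_{D_1}=M_b^K\,\frac{A^m-\bigl((1-\gamma)A^-\bigr)^m}{1-(1-\gamma)^m}\,M_\dashv .$$

The subtracted matrix lies between $0$ and $\rho A^m$, and the denominator lies between $1-\rho$ and 1. This proves (a).

For (b), the segment $b^{K+hm}{\dashv}$ has positive probability in $D_0$, and $R$ divides $hm$. This gives the first inclusion. Every segment $b^Kw_1^+\cdots w_m^+{\dashv}$ has positive probability in $D_1$, so (3) gives the second. ∎

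**Lemma 16.** Suppose $\mathscr P$ halts. Let $(M_y)$ be stochastic matrices of order at most $K$, let $\nu$ be a distribution on their states, and let $\eta>0$. There are mixtures $E_0$ of $L_0$ and $E_1$ of $L_1$ with $\|\nu M_{E_0}-\nu M_{E_1}\|<\eta$.

*Proof.* Apply Lemma 15 with $R=K!$ and $4K\rho<\eta$. Put $Z_i=M_{D_i}$ and

$$T_1=Z_1^\infty,\qquad T_0=Z_1^\infty M_{s_0}Z_0^\infty.\tag{5}$$

Each $T_i$ is a limit of matrices of mixtures of $L_i$. It therefore suffices to show that $\|\nu T_1-\nu T_0\|\le4K\rho$.

Let $\Omega$ be a recurrent class of $Z_1$, with stationary distribution $\pi$. By (a), $\Omega$ is also a recurrent class of $Z_0$. By (b), $\pi M_{s_0}$ is supported in $\Omega$. So $\pi M_{s_0}Z_0^\infty$ is the stationary distribution of $Z_0$ on $\Omega$, and it is within $4K\rho$ of $\pi$ by Lemma 6. The claim follows because $\nu T_1$ is a convex combination of such distributions $\pi$. ∎

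**Theorem 17.** Fix $\varepsilon\in(0,\frac12)$ and $k\ge7$. Among deterministic filters $\mathscr F$ with eleven observations and two colors, no algorithm distinguishes the following cases, where $N$ is the number of states of $\mathscr F$:

(i) $\mathrm{mc}_\varepsilon(\mathscr F)\le7$;

(ii) $\mathrm{mc}_{\varepsilon'}(\mathscr F)>\max(k,N^{1/17})$ for every $\varepsilon'<\frac12$.

Consequently, $\mathrm{mc}_\varepsilon$ cannot be approximated within any function. For rational $\varepsilon$, RFM-DEC is $\Pi^0_1$-complete, even with $k\ge7$ fixed.

*Proof.* Fix $q\ge\max(3,1/\varepsilon)$. Given $\mathscr P$, use Lemma 12 to choose $K\ge k$ so large that $\mathscr F(\mathscr P,K,q)$ has $N\le K^{17}$ states. If $\mathscr P$ does not halt, Lemma 13 gives (i).

Suppose $\mathscr P$ halts and a filter with at most $K$ states $\varepsilon'$-simulates $\mathscr F$. Redirecting its crashes to an arbitrary state makes its matrices stochastic without increasing its error. Color 1 has probability at least $1-\varepsilon'$ under every mixture of $L_1$, and at most $\varepsilon'$ under every mixture of $L_0$. This contradicts Lemma 16 with $\eta=1-2\varepsilon'$. So (ii) holds, and Lemma 4 gives undecidability and $\Pi^0_1$-hardness. Approximation within $\varphi$ would distinguish the cases for any $k\ge\max(7,\varphi(1),\dots,\varphi(7))$.

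For membership in $\Pi^0_1$, fix one of the finitely many colorings of $k$ states. The probabilities range over a compact set, and each string imposes a non-strict polynomial inequality with rational coefficients. If these inequalities have no common solution, some finite subfamily has none. Such a subfamily can be found by enumeration and Tarski's decision procedure [20]. ∎

### D. Does it help to forbid wrong outputs?

If a filter safely $\varepsilon$-simulates $\mathscr F$, with $\varepsilon<1$, its initial states and edges of positive probability form a nondeterministic filter that output simulates $\mathscr F$. The only requirement added to [3] is that a surviving tracing be likely.

Safety does help a little. The power set construction turns a safe $k$-state filter into a deterministic one with at most $2^k$ states (cf. [16]). Deterministic minimization therefore approximates $\mathrm{lv}_\varepsilon$ within $2^k$. Up to the constant in the exponent, no algorithm does better.

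**Theorem 18.** Fix $\varepsilon\in(0,1)$. Given a program $\mathscr P$ and a power of two $m\ge2$, one can compute a deterministic filter $\mathscr G$, with sixteen observations and two colors, such that

(i) if $\mathscr P$ does not halt, then $\mathrm{lv}_\varepsilon(\mathscr G)\le9m$;

(ii) if $\mathscr P$ halts, then $\mathrm{lv}_\varepsilon(\mathscr G)\ge2^{(1-\varepsilon)m}-1$.

Consequently, $\mathrm{lv}_\varepsilon$ cannot be approximated within any function $\varphi(k)=2^{o(k)}$.

*Proof.* Write $m=2^g$. Use Construction 11 with $K=2^m$ and $q\ge\max(3,g/\varepsilon)$. With five new letters $!,\mathtt0,\mathtt1,\mathtt t,?$, consider the strings

$$w_1\,!\,\cdots\,w_g\,!\;x_0\cdots x_{m-1}\;\mathtt t^j\,?$$

in which $x\in\{\mathtt0,\mathtt1\}^m$, the number $j<m$ has binary digits $j_1\cdots j_g$, and $w_i\in L_{j_i}$. The language of $\mathscr G$ consists of their prefixes. A complete string has the single legal color $x_j$, and a proper prefix has both. These conditions are effectively regular, so $\mathscr G$ can be computed.

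For (i), run the filter of Lemma 13 on each $w_i$ in turn and record its answers. This uses $7(1+2+\dots+2^{g-1})<7m$ states. It produces a guess $\hat\jmath$ that equals $j$ with probability at least $1-g/q\ge1-\varepsilon$.

Then use $2m$ states, holding a counter modulo $m$ and a bit that serves as the color. The counter starts at $\hat\jmath$. On each letter of $x$, store the letter if the counter is zero, and then decrement the counter. Decrement it also on each $\mathtt t$. On $?$, crash unless the counter is zero. The filter survives exactly when $\hat\jmath=j$, and it then outputs $x_j$.

For (ii), suppose a safe filter has $n$ states, with $n+1<2^{(1-\varepsilon)m}$. Add an absorbing crash state, which leaves fewer than $K$ states. Let $\nu_0$ be the initial distribution. For $i=1,\dots,g$, apply Lemma 16 to $\nu_{i-1}$ and put $\nu_i=\nu_{i-1}M_{E_0}M_!$. Stochastic matrices do not increase $\ell_1$ distance. So for every $j$, some mixture of prefixes $w_1!\cdots w_g!$ encoding $j$ leads to within $g\eta$ of $\nu_g$.

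Let $\nu$ be a limit point of $\nu_g$ as $\eta\to0$. Started from $\nu$, on $x\,\mathtt t^j?$ the filter outputs $x_j$ with probability at least $1-\varepsilon$ and never outputs the other color. This holds for *all* $x$ and $j$.

The usual entropy argument for the index problem finishes the proof. Draw $x$ uniformly, and let $v$ be the state reached from $\nu$ after reading $x$. Let $I(v)$ be the set of $j$ for which $\mathtt t^j?$ can be read from $v$ without crashing. For $j\in I(v)$, the state $v$ determines $x_j$. Each $j$ lies in $I(v)$ with probability at least $1-\varepsilon$. Hence

$$\log_2(n+1)\ge H(v)\ge m-H(x\mid v)\ge\mathbb E\,|I(v)|\ge(1-\varepsilon)m,$$

a contradiction. Finally, approximation within $2^{o(k)}$ would distinguish (i) from (ii) for a sufficiently large fixed $m$. ∎

## VI. A comparison with probabilistic automata minimization

The filters above leave the output free on many strings. An automaton has no such freedom, since it must classify every string with bounded error. We can remove the freedom by running $\mathscr F$ itself on one random branch. To keep that branch from dominating the size, we multiply the cost of everything else by a large prime.

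**Construction 19.** Let $\mathscr F(\mathscr P,K,q)$ have $N_0$ states, and choose the least prime $p>\max(N_0,4K)$. Add a letter $\mathtt a$ to $Y$. For a string $w$, let $|w|_{\mathtt a}$ count its $\mathtt a$'s and let $\bar w$ be the result of deleting them. Define

$$L=\{w:\bar w\in L_1,\ p\mid|w|_{\mathtt a}\}\ \cup\ \{w:\bar w\in L_0,\ p\nmid|w|_{\mathtt a}\}.$$

The product of $\mathscr F$ with a counter modulo $p$ is a DFA for $L$ with fewer than $p^2$ states.

**Lemma 20.** If $\mathscr P$ does not halt, a probabilistic automaton with at most $8p$ states recognizes $L$ with error $\frac13(1+1/q)$.

*Proof.* The automaton chooses one of three branches uniformly. The first runs $\mathscr F$ on $\bar w$ and accepts if $\bar w\in L_0\cup L_1$. The second runs the filter of Lemma 13 on $\bar w$ and counts $\mathtt a$'s modulo $p$. It accepts on color 1 with count zero, and on color 0 with nonzero count. The third rejects. There are $N_0+7p+1\le8p$ states.

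A member of $L$ is accepted with probability at least $\frac13(2-1/q)$. A nonmember is accepted with probability at most $\frac13(1+1/q)$ if $\bar w\in L_0\cup L_1$, and at most $\frac13$ otherwise. ∎

**Lemma 21.** If $\mathscr P$ halts, every probabilistic automaton that recognizes $L$ with an isolated cut-point has at least $Kp$ states.

*Proof.* Suppose one has $n<Kp$ states, cut-point $\lambda$ and gap $\delta$. Write its acceptance probability as $\mu M_wf$, and allow any vector $f$ with entries in $[0,1]$. Steps 1 and 2 modify the automaton without adding states. Each new acceptance probability is a limit or an average of old ones, on strings with the same membership in $L$. So $\lambda$ and $\delta$ remain valid.

*Step 1: make $\mathtt a$ act as a permutation.* The recurrent classes of $M_{\mathtt a}^{n!}$ are the cyclic subclasses of the recurrent classes of $M_{\mathtt a}$, and they are aperiodic. Hence $M_{\mathtt a}^{jp\,n!}$ converges as $j\to\infty$. The limit is $B\Gamma$, where the rows of $\Gamma$ are the stationary distributions of these subclasses and $B$ lists the absorption probabilities. We have $\Gamma B=I$, and $\Gamma M_{\mathtt a}=\Pi_0\Gamma$ for a permutation matrix $\Pi_0$.

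Replace $(\mu,M_y,f)$ by $(\mu B,\Gamma M_yB,\Gamma f)$, for all letters including $\mathtt a$. This is the limit of inserting $\mathtt a^{jp\,n!}$ between all letters and at both ends. Now $\mathtt a$ acts as $\Pi_0$.

Since $n<p^2$, the order of $\Pi_0$ is not divisible by $p^2$. So there is a positive $j\equiv1\pmod p$ for which $\Pi=\Pi_0^j$ satisfies $\Pi^p=I$. Let $\mathtt a$ act as $\Pi$, which amounts to substituting $\mathtt a^j$ for $\mathtt a$.

*Step 2: symmetrize.* For $y\in Y$, replace $M_y$ by $\frac1p\sum_{i=0}^{p-1}\Pi^iM_y\Pi^{p-i}$. Every $M_y$ now commutes with $\Pi$.

*Step 3: discard the fixed states.* Put $\xi=\mu(I-\Pi)$. Comparing the strings $w$ and $\mathtt aw$ gives

$$\xi M_wf\ge2\delta\quad(w\in L_1),\qquad\xi M_wf\le-2\delta\quad(w\in L_0).\tag{6}$$

For every $w\in Y^*$, the vector $\xi M_w=\mu M_w(I-\Pi)$ vanishes at the states fixed by $\Pi$. The transitions out of those states therefore play no part in (6). Merge the fixed states, if there are any, into one absorbing state, and keep the same notation. Both (6) and commutation with $\Pi$ persist.

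Every other orbit of $\Pi$ has size $p$, and there are at most $K-1$ of these. So there are at most $K$ orbits in all. The probability of moving from a state into an orbit depends only on the orbit of that state. This defines stochastic *quotient matrices* $\bar M_y$ of order at most $K$. Taking quotients respects products and mixtures.

*Step 4: apply Lemma 15 to the quotient.* Let $R=p\cdot K!$, which is coprime to $P_1P_2$. We claim that $(M_y)$ is $R$-pumpable. A path of length at least $K$ in the graph of $M_w$ has a subpath, of some length $l$ between 1 and $K$, whose ends lie in one orbit. Say it leads from $v$ to $v\Pi^i$. Its translates by $\Pi^0,\Pi^i,\dots,\Pi^{(p-1)i}$ join into a closed walk at $v$. The length $pl$ of this walk divides $R$, which proves the claim.

Take $D_0,D_1$ from Lemma 15 for the family $(\bar M_y)$, this $R$, and some $\rho<\delta/(2K)$. Put $Z_i=M_{D_i}$, and define $T_0,T_1$ by (5). Then (6) gives

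$$\|\xi(T_1-T_0)\|\ge4\delta.\tag{7}$$

All these matrices commute with $\Pi$. By Lemma 5, $\xi(T_1-T_0)$ is thus a convex combination of vectors

$$\pi\,(I-M_{s_0}Z_0^\infty)(I-\Pi),\tag{8}$$

where $\pi$ is the stationary distribution of a recurrent class $\Omega$ of $Z_1$. The permutation $\Pi$ permutes these classes. If it fixes $\Omega$, then $\pi\Pi=\pi$ and (8) is zero.

Otherwise, since $p$ is prime, the $p$ translates of $\Omega$ are disjoint. So $\Omega$ meets each orbit at most once. By Lemma 15(b), $\Omega$ is closed under $Z_0$ and $M_{s_0}$, as well as under $Z_1$. For $v,v'\in\Omega$, the entry $Z_i(v,v')$ therefore equals the entry of $\bar M_{D_i}$ between their orbits. By Lemma 15(a), the restrictions of $Z_0$ and $Z_1$ to $\Omega$ are $\rho$-close, and hence both irreducible. Lemmas 5 and 6 give $\|\pi-\pi M_{s_0}Z_0^\infty\|\le4K\rho$.

In both cases (8) has norm at most $8K\rho<4\delta$, which contradicts (7). ∎

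**Theorem 22.** Given an $N$-state DFA over twelve letters, no algorithm computes, even to within a factor $N^{1/35}$, the least number of states of a probabilistic automaton that recognizes its language with an isolated cut-point. The same holds for recognition with any fixed error $\varepsilon\in(\frac13,\frac12)$.

*Proof.* Fix $q\ge3$ with $\frac13(1+1/q)\le\varepsilon$. For an isolated cut-point, $q=3$ will do. Given $\mathscr P$, use Lemma 12 and Bertrand's postulate to choose $K>8^{35}$ so large that $p\le K^{17}$. Then $N<K^{34}$, so $8p\cdot N^{1/35}<Kp$. By Lemmas 20 and 21, a number between the optimum and $N^{1/35}$ times the optimum reveals whether $\mathscr P$ halts. ∎

Automata nonetheless remain easier than filters. For fixed error, Lemma 7 shows that DFA minimization approximates the optimum within a function of that optimum. Theorem 17 rules out any such guarantee for filters. The contrast is sharpest when the number of states is fixed.

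**Lemma 23.** For fixed $k$ and $\varepsilon\in(0,\frac12)$, deciding whether the language of a given DFA has a $k$-state probabilistic automaton with error $\varepsilon$ is in P.

*Proof.* Minimize the DFA, and answer NO if it exceeds the bound of Lemma 7. Otherwise keep one letter for each transformation of its states. This leaves the answer unchanged, because a deleted letter can use the matrix of its representative. Up to renaming, only finitely many instances remain, so a finite table answers them. (The argument does not compute this table from $k$ and $\varepsilon$.) ∎

The following table collects the results. Its last three rows assume a fixed error $\varepsilon\in(0,\frac12)$.

| Minimizer | Automata | Filters |
|---|---|---|
| Deterministic, from a deterministic input | P | NP-complete [2] |
| Nondeterministic, from a nondeterministic input | PSPACE-complete [4] | PSPACE-complete [3] |
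| Randomized, $k$ in the input | undecidable for $\varepsilon>\frac13$ | undecidable |
| Randomized, fixed $k\ge7$ | P | undecidable |
| Randomized, within some function of the optimum | polynomial time | impossible |

## VII. Conclusion

Randomization can shrink a filter by an unbounded factor, but no design tool can reliably discover when it does. Forbidding wrong outputs leaves an exponential gap, and specifying the output on every string leaves at least a polynomial one. The hardness separation between filters and automata, which disappears under nondeterminism, returns for a fixed number of states as a separation between P and undecidability.

Several questions remain. We do not know whether RFM-DEC is decidable for $2\le k\le6$, whether the exponent $1/17$ can be brought close to 1, or whether Theorem 22 holds for errors $0<\varepsilon\le\frac13$. Our lower bounds also rely on observation sequences of unbounded length. With a bounded horizon and rational $\varepsilon$, Tarski's procedure decides the problem, so that setting is a natural place to seek practical algorithms.
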